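# Two antipodal clusters maximize every even circular cumulant and every odd one beyond the seventh

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kuramoto–Daido order parameters of a phase distribution obey $|Z_n|\le1$. We ask what the corresponding limit is for the circular cumulants $\kappa_n$, which measure the departure from the Ott–Antonsen manifold. First, we prove for all $n\ge2$ that $|\kappa_n|$ is at most $\sqrt{1-|Z_1|^2}$ times the coefficient of $k^{n-1}$ in $\sec k+\tan k$. This gives the exact maximum for even $n$, reached only by two equal antipodal clusters, and for $n=3$, reached only by three equal equidistant clusters. Second, we find the exact maximum for every odd $n\ge9$, where the first bound is not attained. It is reached only by two antipodal clusters of unequal size. The orders $5$ and $7$ remain undecided, and for them we give two-sided estimates. Third, we show that every distribution obeys the geometric hierarchy $|\kappa_n|\le3.1\,\varepsilon^{n-1}$, where $\varepsilon\le2/\pi$ is the decay ratio of its cumulant series.

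## I. Introduction

A macroscopic description of a population of phase elements replaces the distribution of phases $\varphi$ by a few collective variables. To judge whether such a variable is small, or whether a computed value is possible at all, one needs to know its range. For the order parameters $Z_n=\langle e^{in\varphi}\rangle$ the range is the unit disc.

The Ott–Antonsen (OA) theory [1] describes the states with $Z_n=Z_1^n$. Circular cumulants [2,3] were introduced to go beyond it, since all of them except the first vanish on these states. Goldobin and Dolmatova [4] showed that any other finite truncation of the cumulant series violates $|Z_n|\le1$. They also observed geometric decay of the cumulants for standard distributions and experimental data, and based their approximation scheme on this decay. Their work thus restricts how small the higher cumulants can be.

Here we consider the opposite question: how large can the $n$th circular cumulant be, and for which population? The cumulant is a polynomial of degree $n$ in the distribution, with strong cancellations, so the usual extreme-point arguments do not identify the maximizer.

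The closest earlier work we know is by Zhang [5], who bounds the cumulants of a real variable by its absolute moments. For a variable in $[-1,1]$, in the present normalization, his raw-moment bound behaves as $(\ln2)^{-n}$, and his bound for symmetric laws as $2\cdot1.317^{-n}$. He also uses the symmetric two-point law as a benchmark, and notes that the generating function of a measure on the unit circle has no zeros in $|k|<\pi/2$. Isaev and McKay [6] found two-point laws to be extremal in a different problem for complex variables of small diameter, the analogue of Hoeffding's lemma. The link between cumulants and zeros, which we use below, is standard in Lee–Yang theory and in probability [7,8].

In this paper we determine the maximum of $|\kappa_n|$ for all $n\ge2$ other than $5$ and $7$, and describe the states that reach it. Even orders and the third order follow from a short operator identity. Odd orders need a different method, because the state that is extremal for even orders has no odd cumulants.

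## II. Extremal circular cumulants

### A. Two-cluster states

Let $X=e^{i\varphi}$ have an arbitrary probability distribution on the circle. As in [2,4],
$$F(k)=\langle e^{kX}\rangle,\qquad k\,\partial_k\ln F(k)=\sum_{n\ge1}\kappa_nk^n .$$
A rotation of the phases does not change $|\kappa_n|$. Throughout, $h=\pi/2$.

Since $|F(k)|\le e^{|k|}$, Hadamard's factorization gives
$$\kappa_n=-\sum_jk_j^{-n}\qquad(n\ge2),\tag{1}$$
where $k_1,k_2,\dots$ are the zeros of $F$, with multiplicity, in order of increasing modulus.

Two antipodal clusters at $X=\pm1$ with weights $e^{\mp\sigma}/(2\cosh\sigma)$ have $F=\cosh(k-\sigma)/\cosh\sigma$. Their cumulants are $G_n(\sigma)$, where
$$G_n(s)=\frac{\partial_k^{\,n-1}\tanh(k-s)|_{k=0}}{(n-1)!}=-\sum_{j\ \mathrm{odd}}(s+ijh)^{-n}.\tag{2}$$
This is a real polynomial of degree $n$ in $\tanh s$. We put
$$M_n=\max_{\sigma\in\mathbb R}|G_n(\sigma)|.$$

For odd $n$ and $\sigma=h\tan\beta$, the terms $j=\pm1$ of (2) sum to $\pm2h^{-n}\cos^n\beta\,\sin n\beta$. The nonzero extrema of this function are at $\cos(n+1)\beta=0$, so
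$$\max_\beta\ \cos^n\beta\,|\sin n\beta|=\mu_n\equiv\cos^{n+1}\frac{\pi}{2n+2}\ \ge\ 1-\frac{h^2}{2n+2}.\tag{3}$$
At $\beta=\pi/(2n+2)$ all pairs $\pm j$ contribute with the same sign. Therefore
$$2\mu_n\le h^nM_n\le2\mu_n+O(3^{-n})\qquad(n\ \text{odd}).\tag{4}$$

### B. A bound for all orders

Define $A_m$ by
$$\sec k+\tan k=\sum_{m\ge0}A_mk^m=1+k+\tfrac12k^2+\tfrac13k^3+\tfrac5{24}k^4+\tfrac2{15}k^5+\cdots.$$

**Theorem 1.** *For every phase distribution and every $n\ge2$,*
$$|\kappa_n|\le\sqrt{1-|Z_1|^2}\;A_{n-1}.\tag{5}$$
*For even $n$, the value $A_{n-1}=M_n$ is reached exactly by two equal antipodal clusters. For $n=3$, the value $1/2$ is reached exactly by three equal equidistant clusters. For odd $n\ge5$, the value $A_{n-1}$ is not reached.*

We work with the norm $\|f\|=\langle|f|^2\rangle^{1/2}$. Multiplication by $X$ and the reflection $Sf=f-2\langle f\rangle$ are isometries. For small $k$, set
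$$\Theta=\tanh\frac{kX}2,\qquad f=\frac{1+e^{kX}}{2F(k)}.$$
Then $(1+\Theta)f=e^{kX}/F$ has mean $1$, while $(1-\Theta)f=1/F$ does not depend on $X$. Hence $f-\Theta f=\langle f\rangle-\langle\Theta f\rangle=1-2\langle\Theta f\rangle$, that is, $f=1+S\Theta f$. Iteration gives
$$\frac{e^{kX}}{F(k)}=(1+\Theta)\sum_{j\ge0}(S\Theta)^j\,1\equiv\sum_{m\ge0}P_m(X)\,k^m.\tag{6}$$

Expand each $\Theta$ in powers of $kX$. Then $P_m$ becomes a finite linear combination of unit vectors. The moduli of its coefficients add up to the coefficient of $k^m$ in
$$\frac{1+\tan(k/2)}{1-\tan(k/2)}=\sec k+\tan k .$$
Thus $\|P_m\|\le A_m$. Since $\langle P_m\rangle=0$ for $m\ge1$ and $F'/F=\langle Xe^{kX}\rangle/F$, we have
$$\kappa_n=\langle(X-Z_1)P_{n-1}\rangle ,$$
and the Cauchy–Schwarz inequality gives (5).

Suppose that $|\kappa_n|=A_{n-1}$. Then $Z_1=0$. For $n=2,3$ this leaves $|Z_n|=1$, which means $n$ equidistant clusters, and $Z_1=0$ makes them equal. Conversely, these states attain the bound.

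For $n\ge4$, all terms of $P_{n-1}$ must point in the same direction. Among them are $(SX)^{n-1}1$, with a positive coefficient, and $(SX)^{n-4}SX^3\,1$, with a negative one. Cancelling isometries, we get $(SX)^2\,1=-X^2$. With $Z_1=0$ this reads $X^2=Z_2$ almost surely, so there are two equal antipodal clusters. After a rotation they have $F'/F=\tanh k$, which attains the bound for even $n$ and gives zero for odd $n$. This proves Theorem 1.

### C. Odd orders

**Theorem 2.** *For every odd $n\ge9$ and every phase distribution,*
$$|\kappa_n|\le M_n .$$
*Equality holds exactly for two antipodal clusters with weights $e^{\mp\sigma}/(2\cosh\sigma)$, where $|G_n(\sigma)|=M_n$.*

The clusters are unequal because $G_n(0)=0$. The statement fails at $n=3$, where $M_3=2/(3\sqrt3)<1/2$.

The full proof is in the Appendices. It has three steps.

1. Jensen's formula shows that a cumulant as large as $M_n$ requires two zeros with moduli close to $h$, and that the other zeros contribute little (Appendix A).
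2. Such a pair of zeros is at distance at least $\pi$. The excess over $\pi$ bounds the mean square distance of the population from two antipodal points (Appendix B).
3. An excess lowers the contribution of the pair in (1) linearly. It may raise the remaining contributions, but with a smaller coefficient, so it vanishes at the maximum (Appendix C).

Our estimates do not close the last step for $n=5$ and $7$. For these orders, Theorem 1 and Appendix B give
$$0.170<M_5\le\max|\kappa_5|<0.209,\qquad0.0725<M_7\le\max|\kappa_7|<0.0785.\tag{7}$$
Here $M_5=\frac13\max_{|t|\le1}|t(1-t^2)(2-3t^2)|$, and the lower bound on $M_7$ comes from (4).

## III. Variables in the disc and on the line

A point $z$ inside the unit disc has the same moments $z^m$ as the wrapped Cauchy distribution with $Z_1=z$. Replacing each interior point by that distribution turns any complex variable with $|X|\le1$ into a phase variable with the same $F$. Theorems 1 and 2 therefore hold for all such variables. No new equality cases appear, since interior mass produces a continuous component on the circle.

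In particular, let $x$ be a real variable in $[0,1]$ with conventional cumulants $K_n$. Applying Theorem 2 to $2x-1$ gives
$$|K_n|\le(n-1)!\,2^{-n}M_n\qquad(n\ge9\ \text{odd}),$$
with equality only for asymmetric Bernoulli laws.

The circle is the harder setting. On the line the zeros come in conjugate pairs, whereas on the circle the two leading zeros can have different moduli. A cluster can also split transversally to the axis through the two clusters. The cost of this splitting is essentially proportional to $1-2\sigma$; see (B4). The optimal $\sigma$ is about $0.42$ for $n=5$ and $0.31$ for $n=7$, which is why these orders are delicate.

## IV. Consequences for the geometric hierarchy

The approximations of [4] assume $\kappa_n\propto\varepsilon^{n-1}$. Define the decay ratio of a distribution by
$$\varepsilon=\limsup_{n\to\infty}|\kappa_n|^{1/n}=1/|k_1|,$$
with $\varepsilon=0$ if $F$ has no zeros. By Theorem 1, or by the zero-free disc in [5], $\varepsilon\le2/\pi$.

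**Theorem 3.** *For every phase distribution and every $n\ge2$,*
$$|\kappa_n|\le\Big(e+\frac{e^{1-n}}{n-1}\Big)\varepsilon^{n-1}\le3.1\,\varepsilon^{n-1}.\tag{8}$$
*The limiting constant $e$ cannot be lowered.*

For $\varepsilon=0$ this is immediate from (1). Otherwise, Jensen's formula gives $N_0(r)\equiv\sum_j\ln^+(r/|k_j|)\le r$. The function $N_0$ is convex in $\ln r$ and vanishes at $r=1/\varepsilon$. Hence $N_0(r)\le(e/\varepsilon)\ln(\varepsilon r)$ for $1/\varepsilon\le r\le e/\varepsilon$. Using this bound up to $r=e/\varepsilon$, and $N_0\le r$ beyond, in
$$\sum_j|k_j|^{-n}=n^2\int_{1/\varepsilon}^\infty N_0(r)\,r^{-n-1}dr,$$
we obtain (8). For sharpness, take the density $(1+\cos n\varphi)/(2\pi)$. It has $F=1+k^n/(2\,n!)$, so $|\kappa_n|/\varepsilon^{n-1}=n(2\,n!)^{-1/n}\to e$.

Thus the hierarchy, read as an upper bound, needs no assumption. Only the smallness of $\varepsilon$ depends on the system. A finite cumulant series has $\varepsilon=0$, so (8) also contains the truncation result of [4].

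## V. Conclusion

We have found the largest possible circular cumulant of every order $n\ge2$ except $5$ and $7$. It belongs to three equidistant clusters for $n=3$, to two equal antipodal clusters for even $n$, and to two unequal antipodal clusters for odd $n\ge9$. Up to a relative error $O(3^{-n})$, the maximum is $2(2/\pi)^n$ for even $n$ and $2(2/\pi)^n\cos^{n+1}[\pi/(2n+2)]$ for odd $n$.

These limits do not depend on the dynamics. A solution of truncated cumulant equations that exceeds one of them cannot represent any population. We expect Theorem 2 to hold for $n=5$ and $7$ as well, but have proved only (7).

## Appendix A: Estimates for the zeros

Put $x_j=h/|k_j|$, with $x_j=0$ if there are fewer than $j$ zeros, and let $p=x_1x_2$.

**One zero.** For real $t$ one has $\cos t\ge(h^2-t^2)/\pi$, since the difference has its minimum, zero, at $t=\pm h$. Let $F(k)=0$, and let $E_k$ be the normalized average with weight $e^{\operatorname{Re}kX}$. Then $E_k\cos(\operatorname{Im}kX)=0$, so
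$$E_k(\operatorname{Im}kX)^2\ge h^2.\tag{A1}$$
In particular, $x_j\le1$.

**Two zeros.** Let $|k_0|=0.6$. Then $|F(k_0)|\ge\cos(0.6)\langle e^{\operatorname{Re}k_0X}\rangle$. The mean of $|F|$ on the circle $|k-k_0|=r$ is at most $I_0(r)\langle e^{\operatorname{Re}k_0X}\rangle$, where $I_m$ denotes the modified Bessel function. Jensen's formula with $r=2.6$ and $I_0(2.6)<3.5533$ gives
$$|k_1-k_0|\,|k_2-k_0|\ge\frac{2.6^2\cos0.6}{I_0(2.6)}>1.57.\tag{A2}$$

**The remaining zeros.** Let $N(r)$ be the mean over $\vartheta$ of $\ln\langle e^{r\cos(\vartheta+\varphi)}\rangle$. Jensen's formula gives $\prod_{j\le m}(r/|k_j|)\le e^{N(r)}$ for all $m$ and $r$. Also $N(r)\le N(4)+r-4$ for $r\ge4$.

To bound $N(4)$ we follow Szegő's extremal problem [9] and insert the weight $|1-te^{2i\vartheta}|^2$ under the logarithm. Its own logarithm has mean zero for $|t|<1$. Choosing $t=Z_2I_2(4)/I_0(4)$ and using concavity of the logarithm, we get
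$$e^{N(4)}\le I_0(4)-|Z_2|^2\frac{I_2(4)^2}{I_0(4)}\le11.302-3.649\,|Z_2|^2 .$$
Set $c=0.685-0.22\,|Z_2|^2$, so that $c\ge(h/4)^3e^{N(4)}$. Take $r=4$ for $m=3,4$, and $r=m$ for $m\ge5$. Since $m^m\ge e\,(m-1)^m$,
$$x_1x_2x_3\le c,\qquad x_1\cdots x_m\le c\,\frac h4\prod_{l=4}^{m-1}\frac hl\quad(m\ge4).$$

Weyl's lemma [10] states that if $(x_j)$ is nonnegative and nonincreasing, $y_j>0$, and $x_1\cdots x_m\le y_1\cdots y_m$ for all $m$, then $\sum x_j^n\le\sum y_j^n$. For $n\ge5$ we have $(h/4)^n+\sum_{l\ge4}(h/l)^n\le3\cdot0.4^n$. Hence
$$\sum_jx_j^n\le1+0.96^n+(0.685/0.96)^n+3\cdot0.4^n\qquad\text{if }p\le0.96,\tag{A3}$$
$$\sum_{j\ge3}x_j^n\le(c/p)^n+3\cdot0.4^n\qquad\text{if }p>0.\tag{A4}$$

## Appendix B: Geometry of the leading pair

In this appendix we assume only that $p>0.96$.

**Coordinates.** Rotate the phases so that the two leading zeros are
$$k_\pm=s\pm id,\qquad s=\sigma+i\tau,\qquad\sigma,d\ge0.$$
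Put $\omega=|s|^2+d^2-h^2=\frac12(|k_+|^2+|k_-|^2)-h^2$. Since both moduli are at least $h$,
$$2d|\tau|\le\omega\le\tfrac12h^2(p^{-2}-1)<0.105.\tag{B1}$$
Take $k_0$ in (A2) in the direction of $s$. The left side of (A2) is at most $(|s|-0.6)^2+d^2=h^2+\omega+0.36-1.2|s|$. It follows that
$$|s|^2<1.29,\qquad d^2>1.177,\qquad d<1.604,\qquad\lambda\equiv1-|\tau|/d>0.955.$$

**The basic inequality.** Write $X=u+iv$, $d_\pm=d\pm\tau$, $E_\pm=E_{k_\pm}$ and $\mathsf E=\frac12(E_++E_-)$. The weights of $E_\pm$ are $e^{\sigma u\mp d_\pm v}$. So there is a real $v_0$ such that $\mathsf E$ has weight $e^{\operatorname{Re}sX}\cosh d(v-v_0)$, and
$$E_\pm f=\mathsf E[(1\mp T)f],\qquad T=\tanh d(v-v_0),\qquad\mathsf ET=0.$$
Let $V=\mathsf Ev^2$, $Q=\mathsf Ev^4$, $b=d\sqrt V$ and $\theta=(\mathsf ET^2)^{1/2}$. The function $\sqrt t\operatorname{artanh}\sqrt t$ is convex, so
$$\theta\operatorname{artanh}\theta\le\mathsf E[T\operatorname{artanh}T]=d\,\mathsf E[Tv]\le\theta b .$$
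Thus $\theta\le\tanh b$.

Inequality (A1) for $k_\pm$, divided by $d_\pm$, reads
$$h^2/d_\pm\le d_\pm-(d_\pm-\sigma^2/d_\pm)\,E_\pm v^2\pm2\sigma E_\pm[uv].$$
Average over the two signs. The last terms give $-2\sigma\mathsf E[uvT]$, and $|\mathsf E[uvT]|\le\theta\sqrt{V-Q}$. With $d_\pm\ge\lambda d$ and $q\equiv h^2/(d^2-\tau^2)$, we obtain
$$1-q\ge\Big(\lambda-\frac{\sigma^2}{\lambda d^2}\Big)V-\frac{2\sigma}d\sqrt{V-Q}\,\tanh b.\tag{B2}$$

**Both $b$ and $\sigma$ are small.** Multiply (B2) by $d^2$ and add $\sigma^2$. Use $Q\ge V^2$ and $\lambda-(\sigma/d)^2(\lambda^{-1}-1)>0.9$. With $\alpha=\sigma\sqrt{1-V}$, the result is
$$\omega\ge\alpha^2+0.9\,b^2-2\alpha b\tanh b\ge b^2(0.9-\tanh^2b).\tag{B3}$$
The last function is log-concave on $(0,1.604]$, because its logarithmic derivative $2/b-2\tanh b/(1-0.1\cosh^2b)$ decreases. It exceeds $0.105$ at both $b=0.37$ and $b=1.604$. As $b\le d$, we conclude that $b<0.37$ and $\tanh^2b<0.126$.

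Now (B3) gives $b^2\le\omega/0.774$. Completing the square in $b$ instead gives $\alpha^2\le\omega/0.86$. Hence $V<0.117$ and $\sigma<0.373$.

Return to (B2), using $\tanh b\le b$ and $\sqrt{V(V-Q)}\le V-Q/2$:
$$\gamma\equiv1-\frac{h^2}{d^2}\ \ge\ 1-q\ \ge\ gV+\sigma Q,\qquad g=\lambda-\frac{\sigma^2}{\lambda d^2}-2\sigma>0.08.\tag{B4}$$
Thus $q\le1$ and $|k_+-k_-|=2d\ge\pi$. Consequently $|s|^2\le\omega$ and $|\tau|\le\omega/\pi$. If $\gamma=0$, then $V=0$ and the population sits at $X=\pm1$.

**The other zeros.** Undoing the weight of $\mathsf E$, we find
$$\langle v^2\rangle=\frac{\mathsf E[v^2e^{-\operatorname{Re}sX}\sqrt{1-T^2}]}{\mathsf E[e^{-\operatorname{Re}sX}\sqrt{1-T^2}]}\le\frac{e^{2|s|}V}{1-\theta^2}\le\frac{1.913\cdot0.105}{0.874\cdot0.774\,h^2}<0.121 .$$
So $|Z_2|\ge1-2\langle v^2\rangle>0.758$, and (A4) becomes
$$\sum_{j\ge3}x_j^n\le0.582^n+3\cdot0.4^n.\tag{B5}$$

**The contribution of the pair.** Let the angle between $k_+$ and $k_-$ be $\pi-2\beta$. Their moduli differ by at most $2|\tau|$, so the law of cosines gives $|k_+k_-|\cos^2\beta\ge d^2-\tau^2$. That is, $p\le q\cos^2\beta$. For odd $n$, with $\delta=x_1^n-x_2^n$, Eq. (3) then gives
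$$h^{2n}|k_+^{-n}+k_-^{-n}|^2=4p^n\sin^2n\beta+\delta^2\le4\mu_n^2q^n+\delta^2,\tag{B6}$$
where
$$0\le\delta\le\min\{1-p^n,\ 2n|\tau|/h\}.\tag{B7}$$

For $n=7$, Eqs. (B5)–(B7) give $h^7|\kappa_7|<1.76$. In the complementary case $p\le0.96$, Eq. (A3) gives $h^7|\kappa_7|<1.851$. This proves the upper bound for $\kappa_7$ in (7).

## Appendix C: Derivation of the odd-order maximum

Let $n\ge9$ be odd and suppose that $|\kappa_n|\ge M_n$. By (3) and (4), $\mu_n>0.8766$ and $\sum_jx_j^n\ge h^nM_n>1.753$. The right side of (A3) is below $1.742$. Hence $p>0.96$, and Appendix B applies.

If $\gamma=0$, the state consists of two antipodal clusters and Theorem 2 follows from the definition of $M_n$. We assume $\gamma>0$, put $\nu=n\gamma$, and derive a contradiction.

**First estimates.** By (B5), $\sum_{j\ge3}x_j^n<0.0085$. Hence $1+p^n\ge x_1^n+x_2^n>1.744$. Equations (B1) and (B7) now give
$$\omega<0.755/n,\qquad|s|<0.29,\qquad|\tau|<0.241/n,\qquad\delta<0.256 .$$
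Then $g>0.9482-2\sigma$, so $g>0.329$ and $g+\sigma>0.658$. Since $Q\le V$, Eq. (B4) yields
$$V+Q\le3.04\,\gamma.\tag{C1}$$

The left side of (B6) is at least $(2\mu_n-0.0085)^2$, so $q^n\ge1-0.0097-0.326\,\delta^2$. Also $-\ln q\ge\gamma-0.41\tau^2$. Taking logarithms, we get
$$\nu\le0.01+0.333\,\delta^2+0.41\,n\tau^2<0.0345.\tag{C2}$$
Thus $d<1.574$ and $D\equiv3.1\gamma<0.012$.

**Centering on the clusters.** Define
$$y=v-v_0,\quad z=u+iy,\quad a=h/d=\sqrt{1-\gamma},\quad\iota=\operatorname{sgn}u,\quad Y=z-\iota a=\xi+iy,$$
with $\iota=1$ at $u=0$. The variable $Y$ is the displacement from the nearer of two reference points.

From $\mathsf ET=0$ we have $|v_0|\le1$, so $\mathsf Ey^2<1.3$. Together with $|t-\tanh t|\le t^2/3$, the same identity gives $|\mathsf Ey|\le(d/3)\mathsf Ey^2$. Therefore $\mathsf Ey^2\le V+0.28(\mathsf Ey^2)^2$. This forces $\mathsf Ey^2\le1.01V$ and $|v_0|\le\sqrt V+|\mathsf Ey|<0.12$.

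Since $\xi^2\le(1-|u|)^2+(1-a)^2\le v^4+\gamma^2$, Eq. (C1) gives
$$\mathsf E|Y|^2\le D,\qquad\eta\equiv d|y|<1.77,\qquad|sY|<0.44.\tag{C3}$$

Introduce the complex functional
$$\Lambda[f]=\frac{\langle fe^{sz}\rangle}{\langle e^{\operatorname{Re}sz}\cosh\eta\rangle}=\mathsf E\Big[\frac{fe^{i\psi}}{\cosh\eta}\Big],\qquad\psi=\sigma y+\tau u .$$
For $k=s+\zeta$, the value $\Lambda[e^{\zeta z}]$ is a constant multiple of $e^{-iv_0k}F(k)$. It vanishes at $\zeta=\pm id$, and $e^{\pm idz}=\pm i\iota e^{\pm idY}$. Hence
$$\Lambda[\iota\cos dY]=\Lambda[\iota\sin dY]=0.\tag{C4}$$

We use the variation-of-constants identity
$$e^{\zeta Y}=\cos dY+\frac\zeta d\sin dY+(\zeta^2+d^2)R_\zeta,\qquad R_\zeta=\frac Yd\int_0^1\sin(tdY)\,e^{(1-t)\zeta Y}dt.\tag{C5}$$
From $|\sin(tdY)|^2=\sin^2(td\xi)+\sinh^2t\eta$ we obtain $|\sin(tdY)|\le d|Y|\sinh(t\eta)/\eta$, so
$$|R_\zeta|\le|Y|^2\int_0^1\frac{\sinh t\eta}{\eta}\,\big|e^{(1-t)\zeta Y}\big|\,dt.\tag{C6}$$

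**The two moduli are nearly equal.** Put $\zeta=-s$ in (C5), multiply by $\iota$, and apply $\Lambda$. By (C3), (C4) and (C6),
$$|\Lambda[\iota e^{-sY}]|\le(h^2+\omega)\,D\int_0^1te^{0.44(1-t)}dt<1.49\,D .$$
The imaginary part of $\Lambda[\iota e^{-sY}]$ equals $\sin(a\tau)\,\mathsf E[e^{-\operatorname{Re}sY}/\cosh\eta]$. By convexity of the exponential, the last average is at least $\exp(-|s|\sqrt D-d^2D/2)>0.95$. Therefore
$$|\tau|\le1.6D\le5\gamma.\tag{C7}$$

Insert (C7) and the second bound of (B7) into (C2). This gives $\nu\le0.01+14.7\nu^2$, which is false on $[0.0125,\,0.0345]$. Hence
$$\nu<0.0125,\qquad D<0.0044,\qquad d<1.572.\tag{C8}$$

**Factorization of $F$.** Write $e^{\zeta z}=(\cosh a\zeta+\iota\sinh a\zeta)e^{\zeta Y}$. Equations (C4) and (C5) give
$$\Lambda[e^{\zeta z}]=(B_0+B_1\zeta/d)\cosh a\zeta+(\zeta^2+d^2)\Lambda[e^{\iota a\zeta}R_\zeta],\tag{C9}$$
where $B_0=\Lambda[\cos dY]$ and $B_1=\Lambda[\sin dY]$. We have $|B_1|\le d\sqrt D$. Since $|\psi\pm d\xi|\le1.6(D+|Y|)$,
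$$\operatorname{Re}B_0=\mathsf E\Big[\tfrac{1+T}2\cos(\psi-d\xi)+\tfrac{1-T}2\cos(\psi+d\xi)\Big]\ge1-1.28(D+\sqrt D)^2>0.99 .$$
Thus $|B_0+B_1\zeta/d|>0.78$ for $|\zeta|\le2d$.

Next we estimate the last term of (C9) on the circle $|\zeta|=2d$. The point $\iota a+(1-t)Y$ has real part in $[-1,1]$ and imaginary part $(1-t)y$. Also
$$\int_0^1\frac{\sinh t\eta}\eta\,e^{2\eta(1-t)}dt=\Big(\frac{\sinh(\eta/2)}{\eta/2}\Big)^2\,\frac{2e^\eta+1}6\le0.911\cosh\eta,$$
by $\eta<1.77$ and $2e^\eta+1\le(2+\sqrt5)\cosh\eta$. Write $a\zeta=r_1+ir_2$, so that $r_1^2+r_2^2=\pi^2$. Then (C6) gives
$$|\Lambda[e^{\iota a\zeta}R_\zeta]|\le0.911\,D\,e^{|\operatorname{Re}\zeta|}\le1.83\,D\cosh r_1 .$$
On the same circle, $|\sin r_2|\le\pi-|r_2|\le r_1^2/\pi\le0.351\cosh r_1$. Therefore
$$|\cosh a\zeta|=(\cosh^2r_1-\sin^2r_2)^{1/2}\ge0.936\cosh r_1 .$$

Let $\chi(\zeta)$ be the ratio of the second term on the right of (C9) to the first. It is holomorphic for $|\zeta|\le2d$, because the zeros $\pm id$ cancel. By the maximum principle,
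$$|\chi|\le\frac{5d^2\cdot1.83\,D}{0.78\cdot0.936}<31.1\,D<0.137,\qquad|\ln(1+\chi)|\le105\,\gamma .$$
We have obtained the exact factorization
$$F(k)=\mathrm{const}\cdot e^{iv_0k}\,\cosh a(k-s)\,\Big(B_0+B_1\frac{k-s}d\Big)\big(1+\chi(k-s)\big),\qquad|k-s|\le2d.$$

**Adding the contributions.** Each of the last three factors contributes additively to $\kappa_n$.

The hyperbolic cosine contributes $a^nG_n(as)$. We bound it with the Duffin–Schaeffer inequality [11]: a real trigonometric polynomial of degree $n$ that is bounded by $M$ on the real axis is bounded by $M\cosh(n\operatorname{Im}\vartheta)$ at complex $\vartheta$. The substitution $\tanh(as)=\sin\vartheta$, with $\vartheta=\int_0^{as}dt/\cosh t$, turns $G_n$ into such a polynomial, with $M=M_n$ and $|\operatorname{Im}\vartheta|\le|\tau|/\cos\tau$. By (C7) and (C8),
$$a^n|G_n(as)|\le M_n\exp\big(-\tfrac12\nu+0.51\,n^2\tau^2\big)\le M_ne^{-0.34\nu}\le M_n(1-0.33\,\nu).$$

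The zero of the linear factor, if there is one, has modulus at least $0.99/\sqrt D-0.29>0.97/\sqrt D$. This factor contributes at most $h^{-n}(2.63D)^{n/2}<10^{-4}\nu M_n$ in modulus.

By Cauchy's formula on $|k-s|=2d$, the factor $1+\chi$ contributes at most
$$\frac{105\,\nu\,\pi}{(\pi-0.29)^{n+1}}\le\frac{105}{1.753}\cdot\frac{\pi}{\pi-0.29}\Big(\frac h{\pi-0.29}\Big)^9\nu M_n<0.309\,\nu M_n .$$

Altogether $|\kappa_n|\le M_n(1-0.02\,\nu)<M_n$, contrary to the assumption. Hence $\gamma=0$, and Theorem 2 is proved.
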